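# Local Polynomial Quantile Regression With a Guide Learned From the Same Dependent Sample

Claude

*Autonomous unpublished manuscript*

---

We study local polynomial quantile regression applied to the residuals of a pilot curve, or guide, which may be computed from the same sample by any method and need not converge. The data are stationary and strongly mixing with $\alpha(k)=O(k^{-\iota})$, $\iota>1$. There are $d$ covariates and the bandwidth is $h$. On the rescaled window the error of the guide is, up to a polynomial, of size $\epsilon_n$ in a Hölder norm of order $s$, where $\epsilon_n\to0$ is not below the noise level. Under boundedness, positivity and Lipschitz conditions on the densities, and if $N_n=n(h^d\epsilon_n)^{1+1/\iota}\to\infty$, the Bahadur remainder at a fixed point is $O_p(\epsilon_nN_n^{-1/2}+\epsilon_n^2)$ for every $s>d\iota/(\iota-1)$. When $h\to0$, $\epsilon_n=O(h^d)$ and the first term dominates, examples show that this order is attained and that the condition on $s$ is necessary. In that regime we also determine the worst-case exponent for all rougher guides.

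KEY WORDS: Bahadur representation; Hölder class; Maximal inequality; Pilot estimator; Strong mixing.

---

## 1. INTRODUCTION

The regression quantiles of Koenker and Bassett (1978) have no closed form. Their theory therefore rests on representations of the type introduced by Bahadur (1966) and Kiefer (1967), in which the estimator equals a sample average plus a small remainder. This article asks how large that remainder can be when a local quantile fit is applied to the residuals of an earlier fit to the same time series.

### 1.1 Guided Kernel Smoothing

A kernel smoother has less bias if a good pilot curve is removed before smoothing and restored afterwards. Parametric pilots were used in this way by Hjort and Glad (1995), Glad (1998), and Fan, Wu, and Feng (2009). Kato (2024) allowed general pilots in least squares regression, with the local correction computed on a second subsample.

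El Ghouch and Genton (2009) introduced the guided local polynomial quantile estimator. Their main theorem is a Bahadur representation for a fit of degree $p$ with one covariate, mixing exponent $\iota>2$, and $h=O(n^{-1/(2p+3)})$. The guide must belong to a parametric family and its parameter estimate must converge. The remainder is shown to be $o_p((nh)^{-1/2})$, without a rate. The theorem does not cover nonparametric guides, guides picked by a selection rule that does not settle, or the large bandwidths that an accurate guide makes attractive.

### 1.2 The Size of the Remainder

For independent data without a guide, remainders of order $(nh^d)^{-3/4}$ up to logarithms were obtained by Chaudhuri (1991), Hong (2003), and Guerre and Sabbah (2012). Honda (2000) and Kong, Linton, and Xia (2010) treated strongly mixing data. The latter authors proved the almost sure uniform bound $(\log n/nh^d)^{3/4}$. They assume bounded conditional densities for pairs of observations, and their sufficient mixing exponent grows with the number of fitted coefficients.

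A general guide leads to an empirical process indexed by the subgraphs of a Hölder ball. Such classes are covered under $\beta$-mixing by Doukhan, Massart, and Rio (1995) and Deb and Mukherjee (2024), and under geometric strong mixing by Dedecker, Kroll, Merlevède, and Wendler (2026). For polynomial strong mixing, the results of Andrews and Pollard (1994) and Ben Hariz (2005) restrict the bracketing numbers themselves rather than their logarithms. This excludes Hölder balls.

We prove a representation for Hölder guides under polynomial strong mixing, with a mixing condition free of $p$ and $d$. Under the conditions of Theorem 1(ii), a guide of smoothness $s>d\iota/(\iota-1)$ yields the same remainder bound as a nonrandom guide of equal accuracy. For $h\to0$ and $\epsilon_n=O(h^d)$, Theorem 3 shows that the leading term of the bound and the smoothness threshold are both exact.

As an illustration, take the local linear setting of El Ghouch and Genton with $h\asymp n^{-1/5}$ and a Lipschitz conditional density. The worst-case order of the remainder is then exactly
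$$n^{-3/5+3/(10\iota)},$$
where their theorem gives $o_p(n^{-2/5})$. In particular, the classical order $n^{-3/5}$ can fail under their assumptions. Our results concern a fixed point and a nonrandom bandwidth, and they hold in probability.

Section 2 defines the estimator. Section 3 gives the representation and the limit law, and Section 4 treats large bandwidths. Section 5 contains the lower bounds. The theorems are proved in the Appendix.

## 2. THE GUIDED ESTIMATOR

We observe $n$ consecutive terms of a strictly stationary sequence $(X_i,Y_i)\in\mathbb R^d\times\mathbb R$. Fix $\pi\in(0,1)$, a point $x$ and a degree $p\ge0$. Let $Q$ be the conditional $\pi$-quantile function and $\varphi_\pi(y)=y\{\pi-1(y<0)\}$. For $h=h_n\in(0,1]$ put
$$\mathbb U=[-1,1]^d,\qquad W=x+h\mathbb U,\qquad U_i=(X_i-x)/h.$$
Let $z(u)=(u^\nu)_{|\nu|\le p}$ be the vector of monomials, with first entry 1. Given a data-dependent guide $\hat q$ and a kernel $K$, let $\hat c$ be any minimizer of
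$$\sum_{i=1}^n\varphi_\pi\big(Y_i-\hat q(X_i)-z(U_i)^Tc\big)K(U_i).\tag{1}$$
The estimator of $Q(x)$ is $\hat Q(x)=\hat q(x)+\hat c_0$.

Write $\xi_i=Y_i-Q(X_i)$ and $e_i=\pi-1(\xi_i<0)$, and let $f$ be the joint density of $(X_i,\xi_i)$. Define
$$D_n=\int z(u)z(u)^TK(u)f(x+hu,0)\,du,\qquad T_n=\frac{D_n^{-1}}{nh^d}\sum_{i=1}^ne_iz(U_i)K(U_i),$$
$$\Pi_ng=D_n^{-1}\int z(u)g(u)K(u)f(x+hu,0)\,du.$$
The Bahadur remainder $R_n$ is defined by
$$\hat c=c_n^*+T_n+R_n,\qquad c_n^*=\Pi_n\{(Q-\hat q)(x+h\,\cdot)\}.\tag{2}$$

*Remark 1.* Suppose that $Q$ and $\hat q$ have $p$ derivatives at $x$. Then (1) is a reparametrization of the criterion of El Ghouch and Genton. Let $\hat\beta$ be their estimator of the Taylor coefficients $\beta$ of $Q$, let $H_n=\operatorname{diag}(h^{|\nu|})$, and let $r_{Q-\hat q}$ be $Q-\hat q$ minus its Taylor polynomial of degree $p$. Because $\Pi_n(z^Tc)=c$, (2) is equivalent to
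$$H_n(\hat\beta-\beta)=\Pi_n\{r_{Q-\hat q}(x+h\,\cdot)\}+T_n+R_n.\tag{3}$$
We keep the exact bias and the exact matrix $D_n$, since replacing them by their limits adds errors unrelated to the linearization.

## 3. ASYMPTOTIC THEORY

Let $\alpha(k)$ be the supremum of $|P(A\cap A')-P(A)P(A')|$ over events $A$ determined by the observations up to time 0 and $A'$ determined by those from time $k$ on. For $s>0$, let $\underline s$ be the largest integer strictly below $s$. The Hölder norm $\|g\|_s$ on $\mathbb U$ is the sum of the supremum norms of the derivatives of order at most $\underline s$ and the $(s-\underline s)$-Hölder constants of those of order $\underline s$. The noise level is
$$a_n=n^{-1/2}h^{-d\max(1/2,\,1/\iota)},$$
which equals $(nh^d)^{-1/2}$ for $\iota\ge2$. The law of the process may depend on $n$, provided that the constants below do not.

*Assumptions (A).*

(A1) There are $s>0$ and nonrandom $\epsilon_n\to0$, with $a_n=O(\epsilon_n)$, such that
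$$(\hat q-Q)(x+hu)=z(u)^T\tilde c_n+\epsilon_n\{b_n(u)+\hat g_n(u)\},\qquad u\in\mathbb U.$$
Here $\tilde c_n$ is any random vector, the Borel functions $b_n$ are nonrandom and uniformly bounded, and $\|\hat g_n\|_s=O_p(1)$.

(A2.a) $\alpha(k)\le Ck^{-\iota}$ for some $\iota>1$.

(A2.b) $P(X_0\in W)\le Ch^d$, and for some $j_*\ge1$, $P(X_0\in W,X_k\in W)\le Ch^{2d}$ for all $k\ge j_*$.

(A3) The density $f$ exists and is at most $C$ on $W\times[-t_0,t_0]$, and $f(v,0)\ge1/C$ on $W$. The modulus $\omega_n(t)=\sup_{v\in W,|y|\le t}|f(v,y)-f(v,0)|$ satisfies $\omega_n(t_n)\to0$ whenever $t_n\to0$.

(A4) $K$ is a bounded probability density that vanishes outside $\mathbb U$.

The next two conditions are used only where they are named.

(A5) $\omega_n(t)\le Ct$.

(A6) For $k\ge j_*$, $(X_0,\xi_0,X_k,\xi_k)$ has a density at most $C$ on $(W\times[-t_0,t_0])^2$.

Assumption (A1) says nothing about how $\hat q$ is computed. Suppose that $h\to0$, $a_n\to0$, $Q$ is $C^{p+1}$ near $x$, and the Hölder norm of order $s$ of $\hat q$ near $x$ is $O_p(1)$. Taylor's theorem then gives (A1) with $\epsilon_n=a_n+h^{\min(s,p+1)}$. One example is a polynomial of bounded, data-selected degree with $O_p(1)$ coefficients.

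**Theorem 1.** *Assume (A1)–(A4). Then $T_n=O_p(a_n)$, and the following statements hold.*

*(i) If $\iota>2$, then $R_n=o_p(\epsilon_n)$.*

*(ii) Assume (A5). Put $\kappa=\iota$ and $N_n=n(h^d\epsilon_n)^{1+1/\iota}$, and suppose that $N_n\to\infty$. Then*
$$R_n=O_p\big(\epsilon_nN_n^{-\gamma}+\epsilon_n^2\big)\tag{4}$$
*for every $\gamma\in(0,1/2]$ such that*
$$\gamma<\gamma_*:=\frac{s}{d+s+s/\kappa}.$$
*In particular, (4) holds with $\gamma=1/2$ if $s>d\iota/(\iota-1)$.*

*(iii) Assume (A5), (A6) and $\iota>2$. Then the conclusion of (ii) holds with $\kappa=\iota/2$ and $N_n=nh^d\epsilon_n$. The value $\gamma=1/2$ is now available if $s>d\iota/(\iota-2)$.*

Consider the setting of El Ghouch and Genton, with the Lipschitz conditions on the $(p+1)$th derivative of the guide that their proof uses. There $d=1$, $s=p+2$ and $\epsilon_n=a_n$. Their Theorem 1 follows from part (i) by passing to the limit in the bias and in $D_n$ in (3). The smoothness condition in (ii) holds automatically, because $p+2\ge2>\iota/(\iota-1)$.

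More generally, when $\iota>2$, $\epsilon_n\asymp a_n$ and $\gamma=1/2$ is available, parts (ii) and (iii) give, respectively,
$$R_n=O_p\Big((nh^d)^{-3/4}(n/h^d)^{1/(4\iota)}\Big)\qquad\text{and}\qquad R_n=O_p\big((nh^d)^{-3/4}\big).\tag{5}$$
For sample quantiles, an upper bound with a loss analogous to the first appears in Wendler (2011).

*Remark 2.* The proof uses $b_n$ only through its supremum norm. A guide computed from an independent sample can therefore be absorbed in $b_n$ by conditioning, and it needs no smoothness. The condition on $s$ is the cost of using the same data twice.

For the limit law, put $\Lambda=\int zz^TK$ and $\Omega=\int zz^TK^2$.

**Theorem 2.** *Assume (A1)–(A4) with $\iota>2$, $j_*=1$ and $h\to0$. Suppose that, uniformly on $W$, the density of $X_0$ tends to a constant $f_0>0$ and $f(\cdot,0)$ tends to a constant $f_*>0$. Then*
$$\sqrt{nh^d}\,T_n\xrightarrow{\mathcal L}\mathcal N\big(0,\ \pi(1-\pi)f_0f_*^{-2}\Lambda^{-1}\Omega\Lambda^{-1}\big).$$
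*The vector $\sqrt{nh^d}(\hat c-c_n^*)$ has the same limit under either of the following conditions:*

*(a) $\epsilon_n=O(a_n)$;*

*(b) (A5) holds, $s>d\iota/(\iota-1)$, $\epsilon_n^{\iota-1}=o(h^d)$ and $nh^d\epsilon_n^4\to0$.*

For $d=1$, $s\ge2$ and $\epsilon_n=a_n+h^{p+1}$, normality about the exact bias thus holds under (A5) as long as $nh^{4p+5}\to0$. The earlier restriction was $nh^{2p+3}=O(1)$.

## 4. CHOICE OF BANDWIDTH

El Ghouch and Genton argued from the asymptotic mean squared error that an accurate guide should permit a large bandwidth and a nearly parametric rate. The bandwidths in that argument lie outside the range of their theorem. Theorem 1 covers them, provided that the guide is accurate over the whole window.

**Corollary 1.** *Let $\Delta_n$ be a bounded positive sequence and $h\asymp\min\{1,(n\Delta_n^2)^{-1/(2p+2+d)}\}$. Assume (A2)–(A4) with $\iota>2$. Suppose that $Q$ and $\hat q$ are $C^{p+1}$ on $W$ and that the derivatives of order $p+1$ of $\hat q-Q$ are $O_p(\Delta_n)$ uniformly on $W$. Then $R_n=o_p(a_n)$ and*
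$$\hat Q(x)-Q(x)=O_p\Big(n^{-1/2}+\Delta_n^{d/(2p+2+d)}n^{-(p+1)/(2p+2+d)}\Big).$$

Indeed, $\|r_{Q-\hat q}(x+h\,\cdot)\|_{p+1}=O_p(\Delta_nh^{p+1})=O_p(a_n)$. Hence (A1) holds with $\epsilon_n=a_n$, and the claim follows from (3) and Theorem 1(i).

## 5. SHARPNESS

In this section $N_n$ and $\gamma_*$ are as in Theorem 1(ii).

**Theorem 3.** *Let $\iota>1$ and $s>0$. Let $K$ satisfy (A4) and be bounded away from zero on some nonempty open set. Suppose that $h\to0$, $a_n=O(\epsilon_n)$, $\epsilon_n=O(h^d)$ and $N_n\to\infty$. In each case below there are a stationary process, not depending on $n$, and a guide for which (A1)–(A5) hold together with the stated conclusion.*

*(a) For any $s$, $R_n$ is not $o_p(\epsilon_nN_n^{-1/2})$. If $\iota>2$ and $\epsilon_n=a_n$, the guide can be taken to be zero.*

*(b) If $s=d\iota/(\iota-1)$, $R_n$ is not $O_p(\epsilon_nN_n^{-1/2})$.*

*(c) If $s<d\iota/(\iota-1)$, $R_n$ is not $o_p(\epsilon_nN_n^{-\gamma_*})$.*

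*In (a) and (b), and in (c) when $s\ge d$, the densities of $(X_0,X_k)$, $k\ge1$, are uniformly bounded.*

Suppose in addition that $\epsilon_n^2N_n=O(1)$, so that the first term in (4) dominates. This is the case when $\iota\ge2$ and $\epsilon_n\asymp a_n$. Then (4) holds with $\gamma=1/2$ for all admissible processes and guides if and only if $s>d\iota/(\iota-1)$. For every $s$, the supremum of the valid exponents is $\min(1/2,\gamma_*)$.

Part (a) applies when $d=1$, $\iota>2$ and $h\asymp n^{-1/(2p+3)}$, and the process then satisfies the assumptions of El Ghouch and Genton. Together with (5), this gives the exact order stated in Section 1.2.

*Remark 3.* The guides in (b) and (c) are built to overfit, and particular fitting methods may behave better. We do not decide whether (4) holds at the endpoint $\gamma=\gamma_*<1/2$. We also do not claim that the smoothness condition in Theorem 1(iii) is necessary.

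## APPENDIX

### A.1 Proof of Theorem 1

Constants $C$ may change from line to line and never depend on $n$. We use the elementary bound
$$\sum_{k\ge1}\min(y,k^{-\iota})\le Cy^{1-1/\iota},\qquad y>0.\tag{A.1}$$
We also use the covariance inequality of Dehling and Philipp (1982). If $A$ and $A'$ are bounded random vectors in a Euclidean space, measurable with respect to two $\sigma$-fields with strong mixing coefficient $\alpha$, then
$$|E\langle A,A'\rangle-\langle EA,EA'\rangle|\le C\alpha\,\big\||A|_2\big\|_\infty\big\||A'|_2\big\|_\infty,\tag{A.2}$$
where $C$ is absolute and, in particular, free of the dimension.

The first two lemmas concern a stationary sequence $(Z_i)$ satisfying (A2.a) and a set $\mathcal E$ with $P(Z_0\in\mathcal E)\le Cm$, where $0<m\le1$. We distinguish two cases.

- *Case I.* Nothing more is assumed. Put $\kappa=\iota$ and $L=m^{-1/\iota}$.
- *Case II.* $\iota>2$ and $P(Z_0\in\mathcal E,Z_k\in\mathcal E)\le Cm^2$ for $k\ge j_*$. Put $\kappa=\iota/2$ and $L=1$.

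Write $k_0=L/m$, $\chi_i=1(Z_i\in\mathcal E)$, $\mathcal N_k=\sum_{i=1}^k\chi_i$ and $S_k\psi=\sum_{i=1}^k\{\psi(Z_i)-E\psi(Z_i)\}$.

**Lemma 1.** *Let $1\le r<\kappa+1$ and $C_0\ge1$. Then $E\mathcal N_k^r\le CkmL^{r-1}$ for $k\le C_0k_0$.*

*Proof.* The case $r=1$ is immediate. Put $\theta=\iota/\kappa$, so that $E\chi_0\chi_i\le Cm^\theta$ for $i\ge j_*$ in both cases. By (A.1) and (A.2), $\operatorname{Var}\mathcal N_k\le CkmL$. Also $(E\mathcal N_k)^2\le CkmL$, because $km\le C_0L$. This proves the case $r=2$, and Hölder's inequality covers $1<r<2$.

Let $r>2$ and suppose that the claim holds for $r'=r-1$. Since $\mathcal N_k^r\le r\sum_{t\le k}\chi_t\mathcal N_t^{r'}$, it suffices to show that $E\chi_t\mathcal N_t^{r'}\le CmL^{r'}$ for $t\le k$. We have
$$\mathcal N_t\le1+\sum_{j\ge0:\,2^j<k}\mathcal N_{t,j},\qquad\mathcal N_{t,j}=\sum_{2^j\le i<2^{j+1}}\chi_{t-i}.$$
If $2^j<j_*$, then $E\chi_t\mathcal N_{t,j}^{r'}\le Cm$. Otherwise this expectation is at most $C2^{jr'}m^\theta$. By (A.2) and the induction hypothesis it is also at most $Cm^22^jL^{r'-1}+C2^{j(r'-\iota)}$. Minkowski's inequality gives
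$$(E\chi_t\mathcal N_t^{r'})^{1/r'}\le Cm^{1/r'}+C\sum_{2^j<k}(m^22^jL^{r'-1})^{1/r'}+C\sum_j2^j\min(m^\theta,2^{-j\iota})^{1/r'}.$$
The first sum is at most $CLm^{1/r'}$. Since $r'<\iota$, the second is at most $Cm^{\theta/r'-1/\kappa}$. This equals $CLm^{1/r'}$ in Case I. In Case II it is at most $Cm^{1/r'}$, because $r'<\kappa$. ∎

Now let $\mathcal E_1,\dots,\mathcal E_G$ be disjoint subsets of $\mathcal E$. For $I\le G$, let $\mathcal F_I$ be a family of at most $F$ functions with $|\psi|\le1_{\mathcal E_I}$. Put
$$\sigma_I^2=\max_{\psi\in\mathcal F_I}\sum_{k\in\mathbb Z}|\operatorname{Cov}(\psi(Z_0),\psi(Z_k))|,\qquad\sigma=\max_I\sigma_I.$$
The next proof uses a halving recursion of the kind that Ibragimov (1975) used for $\rho$-mixing sequences. We arrange the cross term as a Euclidean inner product, so that (A.2) applies.

**Lemma 2.** *Let $2<r<\kappa+1$, $\rho\ge r$ and $0<\eta\le r/2-1$. For $k\ge k_0$, with $C$ free of $k,m,F,G$,*
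$$\sum_IE\max_{\psi\in\mathcal F_I}|S_k\psi|^r\le CF^{r/\rho}\big\{G(k\sigma^2)^{r/2}+L^r(k/k_0)^{1+\eta}\big\},\tag{A.3}$$
$$\sum_IE\max_{\psi\in\mathcal F_I}|S_k\psi|\le CF^{1/\rho}\Big\{\Big(Gk\sum_I\sigma_I^2\Big)^{1/2}+G^{1-1/r}L(k/k_0)^{(1+\eta)/r}\Big\}.\tag{A.4}$$

*Proof.* For a vector $a$ with $\ell^\rho$ norm $|a|_\rho$, define $\tilde a_l=|a|_\rho^{(r-\rho)/2}|a_l|^{\rho/2}$, with $\tilde0=0$. Then $|\tilde a|_2^2=|a|_\rho^r$. For each $\tau>0$ and in every dimension,
$$|a+b|_\rho^r\le(1+\tau)(|a|_\rho^r+|b|_\rho^r)+C_\tau\langle\tilde a,\tilde b\rangle.\tag{A.5}$$
To see this, start from the scalar inequality
$$|y+y'|^\rho\le(1+\tau/2)(|y|^\rho+|y'|^\rho)+C|yy'|^{\rho/2},$$
which follows by treating separately the case where one term is much smaller than the other. Sum over coordinates and raise to the power $r/\rho\le1$. The cross term becomes $C(|a|_\rho|b|_\rho)^{r/2}v^{r/\rho}$, where $v=\sum_l|a_lb_l|^{\rho/2}/(|a|_\rho|b|_\rho)^{\rho/2}\in[0,1]$. Now use $Cv^{r/\rho}\le\tau+C_\tau v$ and $(|a|_\rho|b|_\rho)^{r/2}v=\langle\tilde a,\tilde b\rangle$.

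Regard $S_k$ as an array of vectors $S_{k,I}=(S_k\psi)_{\psi\in\mathcal F_I}$. For such an array put $\Phi(A)=\sum_I|A_I|_\rho^r$. Then $\Phi^{1/r}$ is a norm, and because the $\mathcal E_I$ are disjoint,
$$\Phi(S_k)\le F^{r/\rho}(\mathcal N_k+E\mathcal N_k)^r\le F^{r/\rho}(2k)^r.\tag{A.6}$$
We prove by induction on $k$ that $E\Phi(S_k)\le C_1w(k)$, where
$$w(y)=F^{r/\rho}\big\{G(y\sigma^2)^{r/2}+L^r\max(1,y/k_0)^{1+\eta}\big\}.$$
Fix $\tau\in(0,1/3)$ so small that $\{(1+2\tau)2^{-\eta}\}^{1/r}+(3\tau)^{1/r}<1$. For $k\le k_0/\tau$ the claim follows from (A.6) and Lemma 1 if $C_1$ is large.

Let $k>k_0/\tau$. Let $A$ and $A'$ be the centered sums over the first and the last $\lfloor(1-\tau)k/2\rfloor$ indices. The gap between them has length in $[\tau k,3\tau k]$. Apply (A.5) for each $I$. Then apply (A.2) to the concatenated vectors $\tilde A=(\tilde A_I)_I$ and $\tilde A'$, which have the same mean and are bounded through (A.6). This gives
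$$E\Phi(A+A')\le2(1+\tau)E\Phi(A)+C_\tau|E\tilde A|_2^2+CF^{r/\rho}k^{r-\iota}.\tag{A.7}$$
We have $k_0^{r-\iota}\le L^r$. In Case I this holds because $k_0=L^{1+\iota}$ and $r<\iota+1$, and in Case II because $r<\iota$. Hence $k^{r-\iota}\le L^rk/k_0$, and the last term of (A.7) is at most $Cw(k)$.

To bound $E\tilde A_I$, split the coordinates according to whether $|A_{I,\psi}|>t\sigma\sqrt k$. By the Cauchy–Schwarz and Chebyshev inequalities,
$$\big\{E\tilde A_{I,\psi}1(|A_{I,\psi}|>t\sigma\sqrt k)\big\}^2\le t^{-2}E\tilde A_{I,\psi}^2.$$
Let $y$ be the $\ell^\rho$ norm of the remaining coordinates of $A_I$. The corresponding part of $\tilde A_I$ has squared length $|A_I|_\rho^{r-\rho}y^\rho\le y^r\le F^{r/\rho}(t\sigma\sqrt k)^r$. Therefore
$$|E\tilde A|_2^2\le2t^{-2}E\Phi(A)+2t^rw(k).$$
Take $t^2=C_\tau/\tau$. Since $w(k/2)\le2^{-1-\eta}w(k)$, the induction hypothesis and (A.7) yield
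$$E\Phi(A+A')\le\{(1+2\tau)2^{-\eta}C_1+C_2\}w(k),$$
where $C_2$ does not depend on $C_1$. The sum over the gap has $E\Phi\le C_1w(3\tau k)\le3\tau C_1w(k)$. By Minkowski's inequality and the choice of $\tau$, the induction closes for large $C_1$. This proves (A.3).

For (A.4), let $\bar\sigma^2=G^{-1}\sum_I\sigma_I^2$, which we may assume positive, and let $v_I=\max(1,\sigma_I/\bar\sigma)$. Apply (A.3) to the families $\mathcal F_I/v_I$, for which $\sigma\le\bar\sigma$. The result follows from Hölder's inequality, since $\sum_Iv_I^{r/(r-1)}\le\sum_Iv_I^2\le2G$. ∎

We return to the regression problem. Put $m=h^d\epsilon_n$, $V_i=\xi_i/\epsilon_n$ and $Z_i=(U_i,V_i)$. For a function $g$ on $\mathbb U$ define
$$\psi_g(u,v)=z(u)K(u)\{1(v<g(u))-1(v<0)\},\qquad\mathbb G(g)=S_n\psi_g.$$
Take $\mathcal E=\mathbb U\times[-M',M']$, with $M'$ a constant large enough to contain the curves below. Write $|A|$ for Lebesgue measure. For large $n$ and $A\subset\mathcal E$, (A3) gives $P(Z_0\in A)\le Cm|A|$. Under (A6) we also have $P(Z_0\in A,Z_k\in A)\le C(m|A|)^2$ for $k\ge j_*$. Parts (ii) and (iii) of the theorem thus correspond to Cases I and II. In both, $N:=N_n=n/k_0$ and $nm=LN$.

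**Lemma 3.** *Fix $M$. In the setting of part (i), $\sup_{\|g\|_s\le M}|\mathbb G(b_n+g)|=o_p(nm)$. In the settings of parts (ii) and (iii), this supremum is $O_p(nmN^{-\gamma})$.*

*Proof.* We use the piecewise polynomial approximation of Kolmogorov and Tikhomirov (1961). Partition $\mathbb U$ into $2^{jd}$ congruent dyadic cubes $I$. On each cube take the Taylor polynomial of $g$ of degree $\underline s$ at the center, and round its coefficients to multiples of $2^{-js}$. The resulting function $g_j$ satisfies $|g-g_j|\le C_02^{-js}$. As $g$ varies, its restriction to a given cube takes at most $C2^{Cj}$ forms. Put
$$\psi^\circ_{g,J}(u,v)=1\big(u\in\mathbb U,\ |v-b_n(u)-g_J(u)|\le C_02^{-Js}\big).$$
Since $|\psi_{b_n+g}-\psi_{b_n+g_J}|\le C\psi^\circ_{g,J}$,
$$|\mathbb G(b_n+g)|\le|\mathbb G(b_n+g_J)|+C|S_n\psi^\circ_{g,J}|+Cnm2^{-Js}.\tag{A.8}$$

For part (i), fix $J$. Only a bounded number of sums occur on the right of (A.8). By (A2), (A.1) and (A.2), each has variance at most
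$$Cn\{m+\min(m,h^{2d})^{1-1/\iota}\}\le Cn\{m+h^dm^{1/2-1/\iota}\}=o(nh^d).$$
Also $nh^d=O((nm)^2)$, because $a_n=O(\epsilon_n)$. Let $n\to\infty$ and then $J\to\infty$.

For the other parts, telescope $\psi_{b_n+g_J}$ over $j=0,\dots,J$. Each coordinate of the $j$th increment has the form $\sum_I\psi_I$, and so does $\psi^\circ_{g,J}$ with $j=J$. Here $\psi_I$ is bounded and belongs to a family $\mathcal F_I$ of at most $C2^{Cj}$ functions. It is supported on a subset of $I\times[-M',M']$ of measure at most $C2^{-j(d+s)}$.

Choose $\psi_I\in\mathcal F_I$ attaining $\sigma_I$, and let $A$ be the union of the supports, so that $|A|\le C2^{-js}$. For $k\ge1$,
$$\sum_I|\operatorname{Cov}(\psi_I(Z_0),\psi_I(Z_k))|\le C\min\big\{\alpha(k),\ P(Z_0\in A,Z_k\in A)+P(Z_0\in A)^2\big\}.$$
The second bound follows from the disjointness of the supports. For the first, let $\varsigma_I$ be the signs of the covariances and let $\zeta_I$ be independent random signs. The left side is the average over $\zeta$ of the covariance between $\sum_I\zeta_I\psi_I(Z_0)$ and $\sum_I\zeta_I\varsigma_I\psi_I(Z_k)$, and both of these sums are bounded by a constant. The term $k=0$ is at most $CP(Z_0\in A)$. Summing over $k$ with (A.1) gives, in both cases,
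$$\sum_I\sigma_I^2\le CmL\,2^{-js(1-1/\kappa)}.$$

Apply (A.4) with $\rho$ so large that $F^{1/\rho}\le C2^{j\eta}$. The expected supremum of the right side of (A.8) is at most $CL$ times
$$N^{1/2}\sum_{j\le J}2^{j\{\eta+(d-s+s/\kappa)/2\}}+N^{(1+\eta)/r}\sum_{j\le J}2^{j\{\eta+d(1-1/r)\}}+N2^{-Js}.$$
Choose $J$ with $2^{Js}\asymp N^\gamma$, so that the last term is $O(N^{1-\gamma})$.

If $\gamma_*>1/2$, then $d-s+s/\kappa<0$, and the first term is $O(N^{1/2})$ for small $\eta$. If $\gamma_*\le1/2$, its exponent of $N$ tends to $1-\gamma-\frac12(1-\gamma/\gamma_*)$ as $\eta\downarrow0$. The exponent of $N$ in the second term tends to $1-\gamma-\frac{\kappa}{\kappa+1}(1-\gamma/\gamma_*)$ as $\eta\downarrow0$ and $r\uparrow\kappa+1$. Since $\gamma\le1/2$ and $\gamma<\gamma_*$, all three terms are $O(N^{1-\gamma})$ for suitable $r$ and $\eta$. ∎

We complete the proof with a convexity argument in the manner of Pollard (1991). The eigenvalues of $D_n$ are bounded below by some $\lambda_0>0$. The summands of $T_n$ are centered. By (A2) and (A.1), each coordinate of $\sum e_iz(U_i)K(U_i)$ has variance at most $Cn\{h^d+h^{2d(1-1/\iota)}\}$. Hence $T_n=O_p(a_n)$.

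Put $\vartheta=(c+\tilde c_n)/\epsilon_n$ and $g_\vartheta=b_n+\hat g_n+z^T\vartheta$. The residuals in (1) are $\epsilon_n\{V_i-g_\vartheta(U_i)\}$. Up to a positive factor, the convex criterion has the subgradient
$$\Psi(\vartheta)=\frac1{nm}\sum_{i=1}^nz(U_i)K(U_i)\{1(V_i<g_\vartheta(U_i))-\pi\}.$$
Let $\vartheta^*=T_n/\epsilon_n-\Pi_n(b_n+\hat g_n)$. Then $\vartheta^*=O_p(1)$ and $R_n=\epsilon_n(\hat\vartheta-\vartheta^*)$.

For nonrandom $g$ with $|g|\le M'$, (A3) gives $E\psi_g(Z_0)=m\{D_n\Pi_ng+O(\omega_n(M'\epsilon_n))\}$. For large $M$, the event that $\|g_\vartheta-b_n\|_s\le M$ for all $|\vartheta-\vartheta^*|\le1$ has probability as close to one as we wish. On this event and for these $\vartheta$,
$$|\Psi(\vartheta)-D_n(\vartheta-\vartheta^*)|\le\zeta_n:=\frac1{nm}\sup_{\|g\|_s\le M}|\mathbb G(b_n+g)|+C\omega_n(M'\epsilon_n).$$
By Lemma 3, $\zeta_n=o_p(1)$. If $\zeta_n/\lambda_0<|v|\le1$, then $v^T\Psi(\vartheta^*+v)>0$, so the criterion is strictly increasing along the ray beyond $\vartheta^*+v$. When $\zeta_n<\lambda_0$, every minimizer therefore satisfies $|\hat\vartheta-\vartheta^*|\le\zeta_n/\lambda_0$. The three assertions follow from Lemma 3 together with (A3) or (A5). ∎

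### A.2 Proof of Theorem 2

Fix a vector $\lambda\ne0$ and put $\psi(Z_i)=\lambda^Tz(U_i)K(U_i)e_i$. By (A2) with $j_*=1$ and (A.1), the absolute covariances at nonzero lags sum to $O(h^{2d(1-1/\iota)})=o(h^d)$. The sum of $\psi(Z_i)$ over any $k$ indices thus has variance $kh^d\{\pi(1-\pi)f_0\lambda^T\Omega\lambda+o(1)\}$, uniformly in the index set.

The set $\mathcal E=\mathbb U\times\mathbb R$ falls under Case II with $m=h^d$. By (A.3) with $F=G=1$, there is $r>2$ such that $E|S_k\psi|^r\le C(kh^d)^{r/2}$ for $k\ge h^{-d}$.

Let $J\to\infty$ so slowly that $nh^d/J\to\infty$ and $J(n/J^2)^{-\iota}\to0$. Form $J$ blocks of length $\lfloor n/J\rfloor-\lceil n/J^2\rceil$, separated by gaps of length $\lceil n/J^2\rceil$. The omitted indices contribute variance $o(nh^d)$. By (A.2), the characteristic function of the total over the blocks differs from that for independent blocks by $O(J(n/J^2)^{-\iota})$. For independent blocks the Lyapunov ratio is $O(J^{1-r/2})$. Since $D_n\to f_*\Lambda$, the limit law of $T_n$ follows.

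It remains to show that $R_n=o_p(a_n)$. Under (a) this is Theorem 1(i). Under (b), with $N_n$ as in Theorem 1(ii),
$$\epsilon_n^2/(N_na_n^2)=(\epsilon_n^{\iota-1}/h^d)^{1/\iota}\to0.$$
This forces $N_n\to\infty$. Since also $\epsilon_n^2=o(a_n)$, (4) with $\gamma=1/2$ gives the claim. ∎

### A.3 Proof of Theorem 3

We combine rare states of long duration, a familiar source of mixing counterexamples (see Doukhan, Massart, and Rio 1994), with data-selected bumps, as in Dudley (1982).

Take $x=0$. The marginal law will be uniform on $\mathcal R=[-1/2,1/2]^d\times[-\pi,1-\pi]$. Then $Q=0$, $f=1$ and $D_n=\Lambda$, and (A3) and (A5) hold for large $n$. We use the notation of Case I. Fix disjoint closed cubes $\mathbb U_1,\mathbb U_2\subset\mathbb U\setminus\{0\}$ on which $K$ is bounded away from zero.

*Step 1: Boxes.* The construction has a stage for each large $k$, attached to a sample size $n=n_k$. Stage $k$ uses a set of $J$ scales $\delta\le1$:

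- in (a), one small fixed $\delta$;
- in (b), the $J=k$ scales $2^{-j}$, $k<j\le2k$;
- in (c), the single scale $\delta=(C_*/N)^{1/(d+s+s/\iota)}$, where $C_*$ is a large constant.

Cut $\mathbb U_1$ into $J$ equal slabs. In the slab for $\delta$, place a number of order $\delta^{-d}/J$ of disjoint cubes $I$ of side $\delta$. Let $I^\circ$ be the concentric cube of side $\delta/2$. To $I$ attach the box $B=hI^\circ\times(0,2\epsilon_n\delta^s]$, with base $B^\flat=hI^\circ$. Put
$$w_\delta=m\delta^s/J,\qquad\ell_B=\lceil w_\delta^{-1/\iota}\rceil,\qquad\lambda_B=\frac{|B|}{2\ell_B},\qquad\mu_B=n\lambda_B\asymp N\delta^{d+s+s/\iota}J^{-1/\iota}.$$
The boxes of scale $\delta$ have total volume of order $w_\delta$.

Let $n_k$ increase so fast that the following hold. All boxes lie in $\mathcal R$ and have disjoint bases, and $h_{n_{k+1}}\le h_{n_k}/2$. The numbers $w_\delta$, listed over all stages, decrease at least geometrically. In (a) and (b), $N\ge k$ and $\mu_B\ge k$ at stage $k$. In (c) we have $\mu_B\asymp C_*$. In all cases $\mu_B\ge1$, which implies $\ell_B\le n/2$. For integers $t\ge1$,
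$$\sum_{B:\,\ell_B>t}|B|\le Ct^{-\iota}.\tag{A.9}$$

*Step 2: The process.* Independently at each time, start at most one *run*, of type $B$ with probability $\lambda_B$. The run covers $\ell_B$ consecutive times and carries a height drawn uniformly from the vertical side of $B$. The expected number of runs covering a given time is $\sum|B|/2\le1/2$. Assign each covered time to the longest run covering it, and to the most recent one in case of a tie.

At a time assigned to a run of type $B$, draw $X_i$ afresh and uniformly on $B^\flat$, and let $Y_i$ be the height of the run. Let $p_B\le|B|/2$ be the probability that a given time is assigned to type $B$. At an uncovered time, draw $(X_i,Y_i)$ afresh from the density on $\mathcal R$ proportional to $1-\sum_Bp_B1_B/|B|$. This density is at most 2. The process is stationary and its marginal law is uniform on $\mathcal R$.

Deleting the runs that start at or before time 0 makes the observations from time $t$ on independent of those up to time 0. It changes them only if one of those runs covers $t$. By (A.9), $\alpha(t)\le Ct^{-\iota}$.

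Given the runs, the $X_i$ are independent. The probability that two given times are assigned to distinct runs of types $B$ and $B'$ is at most $|B||B'|$. Because the bases are disjoint, the density of $(X_0,X_t)$ is at most
$$C+\sum_B|B|\,|B^\flat|^{-2}\,1_{B^\flat\times B^\flat}.$$
Since $|B|/|B^\flat|^2\le C\delta^{s-d}$, this is bounded in the cases listed in the theorem. In all cases, the bases meeting $[-h,h]^d$ belong to stages with $h_{n_k}\le Ch$, and their boxes have total volume $O(h^{2d})$. Thus (A2.b) holds with $j_*=1$.

*Step 3: Anticoncentration.* From now on $n=n_k$ and $k\to\infty$. Put
$$\mathcal S(g)=\sum_{i=1}^nK(U_i)\{1(V_i<g(U_i))-\pi\}.$$
Fix a box $B$ of stage $k$, with cube $I$. Call a run of type $B$ *good* if it starts in $[1,n/2]$, its height lies in the lower or upper third of the vertical side, and at least half of its times are assigned to it.

The number of runs with the first two properties is binomial with mean asymptotic to $\mu_B/3$. By (A.9), each time of such a run is lost to another run with probability $o(1)$. By the Chebyshev and Markov inequalities, there are at least $\mu_B/5$ good runs with probability at least $1-C/\mu_B-o(1)$.

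Let $\mathcal G_B$ be generated by all the randomness except, for each good run, the bit that tells which outer third contains its height. Given $\mathcal G_B$, these bits are independent and fair. Let $W_B$ be the sum of $K(U_i)$ over the times assigned to good runs in the lower third. If $g$ is $\mathcal G_B$-measurable and $|g-\delta^s|\le\delta^s/3$ on $I^\circ$, then $\mathcal S(g)-W_B$ is $\mathcal G_B$-measurable.

Erdős (1945) showed that a weighted sum of $l$ independent fair bits, with all weights at least $y>0$, falls in a given half-open interval of length $y$ with probability at most $2^{-l}\binom{l}{\lfloor l/2\rfloor}\le l^{-1/2}$. The weights in $W_B$ are at least $\ell_B/C$. Hence, for every $\mathcal G_B$-measurable interval $\mathcal I$,
$$P(W_B\in\mathcal I)\le C\mu_B^{-1/2}\big(1+E|\mathcal I|/\ell_B\big)+o(1),\tag{A.10}$$
uniformly over the boxes of stage $k$.

*Step 4: A consequence of a small remainder.* Let $g^*=g_{\vartheta^*}$ be the curve predicted by (2), as in Section A.1. It satisfies $\Pi_ng^*=T_n/\epsilon_n$, and the fitted curve is $g^*+z^TR_n/\epsilon_n$. Optimality of the intercept in (1) shows that
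$$\sup_{\mathbb U}|z^TR_n|<\epsilon_nt\quad\Longrightarrow\quad\mathcal S(g^*-t)\le0\le\mathcal S(g^*+t).\tag{A.11}$$

Any curve $g$ with $\Pi_ng=T_n/\epsilon_n$ becomes $g^*$ if we use the guide $\hat q(hu)=\epsilon_ng(u)$. Off the subsequence $n_k$ we use the zero guide. To meet the constraint, fix a nonzero smooth $\phi_0\ge0$ supported in $\mathbb U_2$. The map $v\mapsto\Pi_n(\phi_0z^Tv)$ is a fixed invertible linear map. Adding $\phi_0z^Tv$ to a bounded curve, for a suitable $v=O_p(1)$, therefore enforces the constraint.

Also fix a smooth $\phi$ that equals 1 on $[-1/4,1/4]^d$ and is supported inside $(-1/2,1/2)^d$. For a cube $I$ with center $u_I$, put $\phi_I(u)=\delta^s\phi((u-u_I)/\delta)$. The supports are disjoint, so every sum of distinct $\phi_I$ from one stage has $\|\cdot\|_s\le C$.

*Step 5: Part (a).* Fix one box $B$ of stage $k$, with cube $I$. In general, use the guide with $g^*=\phi_I+\phi_0z^Tv$. If $\iota>2$ and $\epsilon_n=a_n$, use the zero guide, so that $g^*=z^TT_n/a_n$. In both cases the event
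$$\mathcal A=\{|g^*-\delta^s|\le\delta^s/6\text{ on }I^\circ\}$$
has probability at least some $c_1>0$ for large $k$. It is certain in the first case, and Theorem 2 applies in the second. The curve $g^*$ depends only on the $X_i$ and the signs of the $Y_i$, so it is $\mathcal G_B$-measurable.

Let $t=c_2N^{-1/2}$. On $\mathcal A$, the conclusion of (A.11) places $W_B$ in a $\mathcal G_B$-measurable interval of length $\mathcal S(g^*+t)-\mathcal S(g^*-t)$. To bound its expected length, condition on the starts and types of the runs, the $X_i$, and the signs of the $Y_i$. The conditional density of $Y_i$ is at most $C$ at uncovered times, and at most $|B'^\flat|/|B'|$ at times assigned to type $B'$. The expected length is therefore at most
$$Cn\epsilon_nt\Big(h^d+\sum_{B'}p_{B'}\frac{|B'^\flat\cap W|}{|B'|}\Big)\le Cnmt.$$
Since $\ell_B\mu_B^{1/2}\asymp nmN^{-1/2}$, (A.10) gives
$$P\big(\mathcal A\cap\{\sup_{\mathbb U}|z^TR_n|<\epsilon_nt\}\big)\le Cc_2+o(1).$$
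Taking $c_2<c_1/(2C)$ proves (a).

*Step 6: Parts (b) and (c).* Let $\mathbb G_0$ be the first coordinate of $\mathbb G$. Summing over the boxes of stage $k$, put
$$\Gamma=\sum_B\ell_B\mu_B^{1/2}\asymp LN^{1/2}J^{-1+1/(2\iota)}\sum_\delta\delta^{(s-d-s/\iota)/2}.$$
Thus $\Gamma\asymp nmN^{-1/2}k^{1/(2\iota)}$ in (b), and $\Gamma\asymp nmN^{-\gamma_*}$ in (c). In both cases $nmN^{-1/2}=o(\Gamma)$ and $\Gamma=o(nm)$.

The difference $\mathbb G_0(\phi_I)-W_B$ is $\mathcal G_B$-measurable. By (A.10), if $C_*$ and $k$ are large and $c_3$ is small, each event $|\mathbb G_0(\phi_I)|>c_3\ell_B\mu_B^{1/2}$ has probability at least $1/2$. The sum of $\ell_B\mu_B^{1/2}$ over the boxes for which it occurs lies in $[0,\Gamma]$ and has mean at least $\Gamma/2$. This sum is therefore at least $\Gamma/4$ with probability at least $1/3$.

Group the cubes by the sign of $\mathbb G_0(\phi_I)$. Let $\varsigma$ be the sign whose group has the larger absolute total, and let $g^\sharp$ be the sum of the $\phi_I$ in that group. Since $\mathbb G_0$ is additive over functions with disjoint supports,
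$$P\{\varsigma\,\mathbb G_0(g^\sharp)\ge c_3\Gamma/8\}\ge1/3.\tag{A.12}$$

Put $t=c_3\Gamma/(16nm)$ and use the guide with $g^*=g^\sharp+\phi_0z^Tv+\varsigma t$. It is a function of the sample and satisfies (A1). Because $f=1$ and $\Pi_ng^*=T_n/\epsilon_n$,
$$\mathcal S(g)=\mathbb G_0(g)+nm\int K(g-g^*)$$
whenever $\epsilon_n\sup|g|\le\min(\pi,1-\pi)$. Outside an event of vanishing probability, the conclusion of (A.11) therefore implies
$$\varsigma\,\mathbb G_0(g^\sharp)\le c_3\Gamma/16+|\mathbb G_0(\phi_0z^Tv)|.$$
Lemma 3, applied with a large smoothness index, shows that the last term is $O_p(nmN^{-1/2})=o_p(\Gamma)$. In view of (A.12),
$$P\Big(\sup_{\mathbb U}|z^TR_n|\ge\frac{c_3\,\epsilon_n\Gamma}{16nm}\Big)\ge\frac13-o(1).$$
Substituting the two orders of $\Gamma$ proves (b) and (c). ∎
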